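# The Price of Not Tuning Every Smoothing Parameter in Smoothing Spline ANOVA Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing spline ANOVA models have many smoothing parameters, and in large samples they are rarely all tuned. The skip algorithm sets their ratios from the roughness of a pilot fit, and the product reparameterization keeps one parameter per predictor. In this article, we determine what these shortcuts cost for tensor product cubic splines with possibly dependent predictors. Let $N/n$ be the risk under the best choice of all smoothing parameters. Up to logarithmic factors, the skip algorithm has risk at most $N^{9/5}/n$, while its own pilot fit and the product reparameterization have risk at most $N^{9/8}/n$. The first exponent is exact in every model with at least two predictors, and the second is exact in every model with an interaction. In particular, the worst-case rate of the skip algorithm remains $n^{-4/5}$ over a class on which its pilot attains $n^{-8/9}$. For a fixed regression function, the skip algorithm loses only a constant factor in additive models, but can lose a power of $n$ once an interaction is present. One extra comparison of cross-validation scores restores the guarantees of the pilot.

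## 1 Introduction

We study the regression model
$$
y_i=\eta(x_i)+\epsilon_i,\qquad x_i\in[0,1]^d,\qquad i=1,\dots,n,
$$
where $\eta$ is a sum of main effects and interactions. The smoothing spline ANOVA estimator minimises
$$
\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda\sum_{\delta}\theta_\delta^{-1}P_\delta(g),\tag{1}
$$
where $P_\delta$ measures the roughness of one component of $g$. The number $S$ of components is 5 for a full model in two predictors and 19 for a full model in three.

Gu and Wahba (1991) minimised the generalized cross-validation score of Craven and Wahba (1979) over all $S$ parameters. To start their iteration, they computed a pilot fit with a single free parameter and set each $\theta_\delta$ to the roughness of the corresponding fitted component. The software of Gu (2014) can stop at these starting values, which gives the skip algorithm. Helwig and Ma (2015) instead wrote the $\theta_\delta$ as products of one parameter per predictor.

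Sun, Zhong and Ma (2020) motivated their subsample extrapolation method by the weaknesses of these two shortcuts. They described the skip algorithm as good in additive models and unreliable with interactions, and in one simulation its error was about 15 times that of full tuning. They noted that the product reparameterization lacks a theoretical justification. They also suggested that having three smoothing parameters for each interaction may itself be an advantage. These observations raise a question that, to our knowledge, has not been studied: how much larger than the fully tuned risk can the risk of each shortcut be?

Existing theory addresses other questions. Chen (1991), Lin (2000) and Cho and Liu (2026) obtained convergence rates for deterministic smoothing parameters of a suitable order. Li (1986) and Gu and Ma (2005) showed that generalized cross-validation is asymptotically optimal within the family being searched. Lin and Zhang (2006) and Storlie et al. (2011) studied data-driven component weights for a different penalty, aimed at variable selection. None of these results compares a restricted search with the full one.

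Three earlier findings are close in spirit to ours. Wahba (1985) showed that maximum likelihood selection of a single $\lambda$ fails to exploit extra smoothness. Leeb and Pötscher (2008) showed that estimators which suppress null coefficients pay for it at small nonzero coefficients, and our first example is of this kind. Rice and Rosenblatt (1983) showed that boundary bias can slow a univariate cubic spline from $n^{-8/9}$ to $n^{-7/8}$, and our second example builds on this effect.

We answer the question by finding exact exponents. If full tuning has risk $N/n$, the guarantees are as follows, up to logarithmic factors.

| Method | Additive models | Models with interactions |
|---|---|---|
| Pilot fit | $N/n$ | $N^{9/8}/n$ |
| Product reparameterization | $N/n$ | $N^{9/8}/n$ |
| Skip algorithm | $N^{9/5}/n$ | $N^{9/5}/n$ |

No exponent in the table can be lowered. Thus the reweighting step of the skip algorithm makes the worst case worse. The exponent $9/8$ has a separate cause: the ratios of the smoothing parameters within an interaction determine the boundary conditions of the fit.

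## 2 Smoothing Spline ANOVA Models

### 2.1 Roughness penalties

We use the standard cubic spline construction (Gu, 2013). Write $[v]=v(1)-v(0)$ and $k_1(x)=x-1/2$. The second-order Sobolev space on $[0,1]$ is $\mathcal H_{00}\oplus\mathcal H_{01}\oplus\mathcal H_1$. The three components of $v$ are $\int v$, $[v]k_1$ and the remainder, with squared norms $(\int v)^2$, $[v]^2$ and $\int(v'')^2$.

Let $d\ge2$. Let $\mathcal U$ be a collection of subsets of $\{1,\dots,d\}$ that contains the singletons and is closed under taking subsets, and let $q$ be the largest size of a member. The model is additive if $q=1$. Its space is
$$
\mathcal H=\bigoplus_\delta\mathcal H_\delta,\qquad \mathcal H_\delta=\mathcal H_{\delta_1}\otimes\cdots\otimes\mathcal H_{\delta_d},
$$
where $\delta\in\{00,01,1\}^d$ ranges over the indices with $\{j:\delta_j\neq00\}\in\mathcal U$.

Let $q_\delta$ count the entries of $\delta$ equal to 1. The components with $q_\delta=0$ form the null space $\mathcal N$. From now on $\delta$ ranges over the other $S$ components. We write $g_\delta$ for a component of $g$, $(g,h)_\delta$ for the inner product of $g_\delta$ and $h_\delta$, and
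$$
P_\delta(g)=(g,g)_\delta,\qquad P(g)=\sum_\delta P_\delta(g).
$$
Trailing entries $00$ are dropped. Thus $(1,00)$ is the smooth main effect of the first predictor, and $(1,01)$, $(01,1)$ and $(1,1)$ belong to the interaction of the first two.

### 2.2 Estimation

The minimiser $\hat\eta_t$ of (1) depends only on $t=(t_\delta)$, where $t_\delta=\theta_\delta/\lambda$. A zero $t_\delta$ removes its component. Put $|t|=\max_\delta t_\delta$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ to the empirical measure of the design. The loss is $L(t)=\|\hat\eta_t-\eta\|_n^2$, and the risk $r(t)=EL(t)$ is computed for fixed $t$ and fixed design. We measure performance by
$$
N(t)=n\,r(t)+\log n,\qquad N_*=\min_{t\in\mathcal T}N(t),\qquad \mathcal T=[0,n]^S .
$$
The term $\log n$ absorbs stochastic fluctuations. Lemma 2 shows that, with high probability, $N(t)$ and $nL(t)+\log n$ are comparable for all $t\in\mathcal T$ at once. Our results therefore also describe the realised loss.

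### 2.3 Generalized cross-validation

Let $A(t)$ be the smoothing matrix and $Y$ the response vector. The score is
$$
G(t)=\frac{n^{-1}Y^\top\{I-A(t)\}^2Y}{\{1-n^{-1}\operatorname{tr}A(t)\}^2}.
$$
All searches are confined to $\mathcal T$. Under the assumptions below, the risk outside $\mathcal T$ is at least of order $n^{-3/4}$, so no competitive choice is excluded. By Lemma 2, minimising $G$ over all of $\mathcal T$ attains $N_*$ up to a constant.

## 3 Shortcuts to Smoothing Parameters Selection

### 3.1 The skip algorithm

Let $K_\delta$ be the reproducing kernel matrix of $\mathcal H_\delta$ at the design points, and let $w_\delta=n/\operatorname{tr}K_\delta$.

**Algorithm 1.** The skip algorithm, with an optional safeguard.

1. Minimise $G(sw)$ over $s\ge0$. Call the minimiser $\hat s$, and put $t_{\rm PILOT}=\hat sw$.
2. Set $\hat\theta_\delta=P_\delta(\hat\eta_{t_{\rm PILOT}})$.
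3. Minimise $G(s\hat\theta)$ over $s\ge0$ to obtain $t_{\rm SKIP}$.
4. Let $t_{\rm SAFE}$ be whichever of $t_{\rm PILOT}$ and $t_{\rm SKIP}$ has the smaller score.

Steps 1–3 are the skip algorithm. In particular, Step 2 is the usual formula $\theta_\delta^2c^\top K_\delta c$, where $c$ is the coefficient vector of the pilot. Step 4 is our addition and needs no further fit.

### 3.2 The product reparameterization

Here $\theta_\delta=\prod_{j:\delta_j=1}\vartheta_j$, with one parameter $\vartheta_j$ per predictor. Let $t_{\rm PROD}$ minimise $G$ over the closure of this family. Our results also hold if the product runs over all $j$ with $\delta_j\ne00$.

## 4 Theoretical Analysis

This section states the guarantees and their exactness. The proofs are in the supplementary material below.

**Assumption 1.** The errors are independent $N(0,\sigma^2)$ with $\sigma>0$. There are constants $0<c_0\le1\le C_0$ such that, for all $g\in\mathcal H$,
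$$
c_0\{\|g\|^2+P(g)/n\}\le\|g\|_n^2+P(g)/n\le C_0\{\|g\|^2+P(g)/n\}.
$$

The design condition holds with probability tending to one when the $x_i$ are drawn independently from any density bounded away from zero and infinity (Lemma 1). The density need not be smooth, and the predictors may be dependent.

Fix $J\ge2$, and define
$$
\mathcal F_1=\{\eta\in\mathcal H:P(\eta)\le J\},\qquad
\mathcal F_2=\{\eta\in\mathcal F_1:|(\eta,g)_\delta|\le J\|g\|\ \text{for all }g\in\mathcal H\text{ and all }\delta\}.
$$
These correspond to the usual smoothness indices $p=1$ and $p=2$. A main effect satisfies the second condition if it has a sufficiently small fourth derivative in $L_2$ and obeys the natural boundary conditions. Put $\rho_n=(\log n)^{q-1}/n$.

Assumption 1 is in force throughout, and $n$ is sufficiently large. Positive constants $c,C$ may depend on the model, on $\sigma,J,c_0,C_0$, and on functions declared fixed. "With high probability" means with probability at least $1-1/n$ over the errors.

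**Theorem 1.** *For every $\eta\in\mathcal F_1$, with high probability,*
$$
N(t_{\rm PILOT})+N(t_{\rm PROD})\le CN_*^{9/8}(\log N_*)^{q-1},\tag{2}
$$
$$
N(t_{\rm SKIP})\le CN_*^{9/5}(\log N_*)^{4(q-1)/5}.\tag{3}
$$
*If $q=1$, the right side of (2) can be replaced by $CN_*$.*

The next theorem gives the worst-case convergence rate of the skip algorithm, including its logarithmic factor.

**Theorem 2.** *Each of the following holds with high probability.*

(a) *For every $\eta\in\mathcal F_1$, $r(t_{\rm PILOT})+r(t_{\rm SKIP})\le C\rho_n^{4/5}$.*

(b) *For every $\eta\in\mathcal F_2$, $r(t_{\rm PILOT})\le C\rho_n^{8/9}$.*

(c) *For some $\eta_n\in\mathcal F_2$, $r(t_{\rm SKIP})\ge c\rho_n^{4/5}$.*

The rate in (a) is minimax on $\mathcal F_1$ (Lin, 2000). By (c), the skip algorithm has this same worst-case rate on every class between $\mathcal F_2$ and $\mathcal F_1$.

The function in (c) changes with $n$. For fixed functions, additive models and interaction models behave differently.

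**Theorem 3.** (a) *If $q=1$ and $\eta\in\mathcal F_1$ is fixed, then $N(t_{\rm SKIP})\le C_\eta N_*$ with high probability.*

(b) *If $q\ge2$, there is a fixed infinitely differentiable $\eta\in\mathcal F_1$ for which $N_*\le Cn\rho_n^{8/9}$ and, with high probability, $N(t_{\rm SKIP})\ge cn^{1/8}$. There is another for which the same holds with $t_{\rm SKIP}$ replaced by $t_{\rm PILOT}$ or $t_{\rm PROD}$.*

Theorem 3 is an asymptotic counterpart of the contrast reported by Sun, Zhong and Ma (2020). In (b), the loss relative to full tuning is at least $n^{1/72}$, up to logarithms.

**Corollary 1.** *The exponent $9/5$ cannot be lowered in any model, and the exponent $9/8$ cannot be lowered when $q\ge2$. The worst-case inefficiency $N(t_{\rm SKIP})/N_*$ over $\mathcal F_1$ is $n^{4/45}$ up to logarithmic factors, and is exactly of this order when $q=1$.*

**Corollary 2.** *For every $\eta\in\mathcal F_1$, with high probability,*
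$$
N(t_{\rm SAFE})\le C\min\{N(t_{\rm PILOT}),N(t_{\rm SKIP})\}.
$$
*Hence the safeguarded algorithm has all the guarantees of the pilot in Theorems 1 and 2.*

**Remark 1.** We analyse the full-basis estimator and the unmodified score, not the reduced basis or the inflated trace of Kim and Gu (2004). We do not claim that the logarithmic powers in (2) and (3) are sharp. For fixed functions with interactions, we do not claim that Theorem 3(b) is the worst case for the skip algorithm.

## 5 Least Favourable Scenarios

The lower bounds come from two explicit families, which we analyse theoretically; no simulations are reported.

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$, scaled so that the functions below lie in the stated classes.

Let $\psi_0=1,\psi_1=\sqrt{12}\,k_1,\psi_2,\dots$ be the classical free-beam eigenfunctions. They form a uniformly bounded orthonormal basis of $L_2[0,1]$ and satisfy
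$$
\int v''\psi_\nu''=\kappa_\nu\int v\psi_\nu
$$
for all $v$ in the Sobolev space. Here $\kappa_0=\kappa_1=0$, and $1\le\kappa_\nu\asymp\nu^4$ for $\nu\ge2$.

### 5.1 A strong component and a weak one

Take $U\in\mathcal U$ of size $q$, and a predictor $j$ with $U\ne\{j\}$. For $\nu\ge2$, let
$$
\eta=\Phi+a\psi_\nu(x_{\langle j\rangle}),\qquad \Phi(x)=\prod_{l\in U}\phi(x_{\langle l\rangle}).\tag{4}
$$

**Proposition 1.** *Suppose that $a\ge\rho_n^{2/5}$, $a\kappa_\nu\le1$ and $a^2\kappa_\nu\ge\rho_n^{4/9}$. Then the function (4) belongs to $\mathcal F_2$. With high probability, every $s\ge0$ with $s\hat\theta\in\mathcal T$ satisfies*
$$
r(s\hat\theta)\ge c\,a^{-2/9}\rho_n^{8/9},
$$
*where $c$ does not depend on $a$ or $\nu$.*

Step 2 makes the penalty on the weak component proportional to $a^{-2}$. Step 3 must then oversmooth that component or undersmooth the strong one, and no choice of $\lambda$ avoids both.

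High frequencies are not needed for a polynomial loss. With $\nu=2$ and $a=\rho_n^{2/9}$, the risk is at least $c\rho_n^{68/81}$, whereas the pilot attains $\rho_n^{72/81}$. Taking $a$ small and fixed shows that the constant $C_\eta$ in Theorem 3(a) is unbounded over $\mathcal F_2$.

### 5.2 An interaction with a boundary condition

Suppose that $\{1,2\}\in\mathcal U$. For $\alpha\in\{0,-1\}$, let
$$
\eta(x)=\phi(x_{\langle1\rangle})\{1+\sin(2\pi x_{\langle2\rangle})+\alpha k_1(x_{\langle2\rangle})\}.\tag{5}
$$

**Proposition 2.** *For the function (5), $N_*\le Cn\rho_n^{8/9}$. Moreover:*

(a) *If $t\in\mathcal T$ and $t_{1,1}=\gamma t_{1,01}$, where $0\le\gamma\le n^{1/4}$ and $|8\pi^3+\alpha\gamma|\ge1$, then $N(t)\ge cn^{1/8}$.*

(b) *If $\alpha=0$ and $c_1>0$ is fixed, every $t\in\mathcal T$ with $t_{1,01}\ge c_1\min(t_{1,00},t_{1,1})$ has $N(t)\ge cn^{1/8}$.*

(c) *If $\alpha=-1$, then $\hat\theta_{1,1}/\hat\theta_{1,01}=8\pi^4+o(1)$ with high probability.*

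The ratio $t_{1,1}/t_{1,01}$ selects a boundary condition in the second predictor. For $\alpha=-1$, the ratio $8\pi^3$ removes the leading boundary bias, but the skip algorithm converges to $8\pi^4$. The additional smoothing parameters of an interaction can therefore improve the convergence rate itself.

## Supplementary Material

### S1 Preliminary results

Put
$$
D(s)=(1+s)^{1/4}\log^{q-1}(e+s),
$$
and define $D_\delta$ in the same way with $q_\delta$ in place of $q$. Call $g\in\mathcal H$ *admissible* for $t$ if $g_\delta=0$ whenever $t_\delta=0$. For such $g$, let
$$
\|g\|_t^2=\|g\|_n^2+\sum_\delta P_\delta(g)/t_\delta,
$$
where terms with $t_\delta=0$ are omitted.

The three marginal projections are bounded in the supremum norm, and the reproducing kernels are bounded. Hence
$$
\|g_\delta\|_\infty\le C\|g\|_\infty,\qquad \|g_\delta\|_\infty^2\le CP_\delta(g).\tag{S1}
$$

**Lemma 1.** (a) *For $s\ge1$ and $g\in\mathcal H$, $\|g\|_\infty^2\le CD(s)\{\|g\|^2+P(g)/s\}$.*

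(b) *For $t\in\mathcal T$ and admissible $g$,*
$$
\|g\|^2+P(g)/n\le C\|g\|_t^2,\qquad \|g\|_\infty^2\le CD(|t|)\|g\|_t^2 .
$$

(c) *For $t\in\mathcal T$, $\;c\max_\delta D_\delta(t_\delta)\le\operatorname{tr}A(t)^2\le\operatorname{tr}A(t)\le CD(|t|)$.*

(d) *The weights satisfy $c\le w_\delta\le C$.*

(e) *The design condition holds with probability tending to one for independent sampling from a density bounded away from zero and infinity.*

*Proof.* (a) Expand $g$ in products of the $\psi_\nu$. Its coefficients $g_\nu$ vanish unless the support of the multi-index $\nu$ belongs to $\mathcal U$. Put $m_\nu=\prod_j(1+\kappa_{\nu_j})$. Equivalent marginal Hilbert norms have equivalent tensor products, so $\sum m_\nu g_\nu^2\asymp\|g\|^2+P(g)$. It follows that
$$
\sum_\nu(1+m_\nu/s)g_\nu^2\le C\{\|g\|^2+P(g)/s\}.
$$
The number of indices with $m_\nu\le s$ is $O\{D(s)\}$. Summing over dyadic ranges gives $\sum(1+m_\nu/s)^{-1}\le CD(s)$. The Cauchy–Schwarz inequality completes the proof.

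(b) With $s=\max(1,|t|)\le n$, Assumption 1 gives $\|g\|_t^2\ge c\{\|g\|^2+P(g)/s\}$. Now apply (a).

(c) The fit $g$ to the $i$th unit vector satisfies $n\|g\|_t^2=g(x_i)=A_{ii}$. By (b), $A_{ii}\le CD(|t|)/n$, which gives the upper bound.

For the lower bound, let $V\subset\mathcal H_\delta$ be spanned by
$$
\prod_{\delta_j=1}\cos(2\pi\nu_jx_{\langle j\rangle})\prod_{\delta_j=01}k_1(x_{\langle j\rangle}),\qquad \nu_j\ge1,\quad\prod\nu_j^4\le c't_\delta .
$$
These functions are orthogonal in both $L_2$ and $\mathcal H_\delta$. For small $c'$, every $g\in V$ has $P(g)\le c_0t_\delta\|g\|^2/2$. Assumption 1 then gives
$$
\|g\|_n^2\ge c_0\|g\|^2/2\ge P(g)/t_\delta .
$$
Let $z$ be the vector of values of $g$. The minimum of (1) for data $z$ is $z^\top(I-A)z/n$, and the candidate $g/2$ bounds it by $\|g\|_n^2/2$. Thus $A$ has at least $\dim V$ eigenvalues of size at least $1/2$. Finally, $1+\dim V\ge cD_\delta(t_\delta)$ and $\operatorname{tr}A^2\ge1$. The same argument with $\min(t_\delta,n)$ proves the claim in Section 2.3 about $t\notin\mathcal T$.

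(d) The kernel is bounded. Also $\operatorname{tr}K_\delta/n\ge\|g\|_n^2/P(g)\ge c$ for a fixed nonzero $g\in\mathcal H_\delta$.

(e) Let $f$ be the density, and give $\mathcal H$ the squared norm $\int g^2f+P(g)/n$. By (a), its reproducing kernel is at most $CD(n)$ on the diagonal. The quadratic form $\|g\|_n^2-\int g^2f$ is represented by an average of $n$ independent centred operators. Its expected squared Hilbert–Schmidt norm is at most $CD(n)^2/n\to0$. ∎

We next record the properties of the bias. Let $\bar\eta_t$ be the fit to noiseless data, $e_t=\eta-\bar\eta_t$, and $B(t)=\|e_t\|_n^2$. Then
$$
r(t)=B(t)+\sigma^2\operatorname{tr}A(t)^2/n .
$$
In particular, Lemma 1(c) gives $|t|\le CN(t)^4$. The normal equations are
$$
(\bar\eta_t,g)_\delta=t_\delta\langle e_t,g_\delta\rangle_n\quad(g\in\mathcal H),\qquad \langle e_t,g\rangle_n=0\quad(g\in\mathcal N).\tag{S2}
$$
For every admissible $u$, minimality gives
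$$
B(t)+\sum_\delta P_\delta(\bar\eta_t)/t_\delta\le\|\eta-u\|_n^2+\sum_\delta P_\delta(u)/t_\delta.\tag{S3}
$$
Taking $g=\bar\eta_t$ in (S2) and using (S1) gives the first bound below. The second is Assumption 1.
$$
P(\bar\eta_t)\le C|t|^2B(t),\qquad \|e_t\|^2\le C\{B(t)+P(e_t)/n\}.\tag{S4}
$$

Suppose that $u$ is admissible and that $|\sum_\delta(u,g)_\delta/t_\delta|\le\beta\|g\|_t$ for all admissible $g$. Let $\bar u_t$ be the noiseless fit to $u$. The normal equations give
$$
\|u-\bar u_t\|_t^2=\sum_\delta(u,u-\bar u_t)_\delta/t_\delta .
$$
Since $I-A(t)$ is a contraction, we obtain
$$
\|u-\bar u_t\|_t\le\beta,\qquad B(t)^{1/2}\le\|\eta-u\|_n+\beta.\tag{S5}
$$

Finally, suppose that $g\in\mathcal H_\delta\oplus\mathcal N$ and $v\in L_2$ satisfy $(h,g)_\delta=\langle h,v\rangle$ for all $h\in\mathcal H$. Then (S2) gives $\langle\bar\eta_t,v\rangle=t_\delta\langle e_t,g\rangle_n$, so
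$$
|\langle\eta,v\rangle|\le\|v\|\,\|e_t\|+t_\delta\|g\|_\infty B(t)^{1/2}.\tag{S6}
$$
We use this for three pairs $(g,v)$:
$$
(\psi_\nu,\kappa_\nu\psi_\nu),\qquad(\phi,\phi^{(4)}),\qquad\Big(\Phi,\prod_{l\in U}\phi^{(4)}(x_{\langle l\rangle})\Big).
$$
In the first two pairs the functions depend on one predictor. In each case the required identity follows by integration by parts, because integrating out a predictor removes every component that involves it.

### S2 Generalized cross-validation and the pilot

**Lemma 2.** *For $\eta\in\mathcal F_1$, there is an event of probability at least $1-1/n$ on which the following hold.*

(a) *$nL(t)+\log n\asymp N(t)$ for all $t\in\mathcal T$.*

(b) *$n\|\hat\eta_t-\bar\eta_t\|_t^2\le C\{D(|t|)+N(t)\}$ for all $t\in\mathcal T$.*

(c) *If $\hat t$ minimises $G$ over any subset of $\mathcal T$, possibly depending on the data, then $N(\hat t)\le CN(t)$ for every $t$ in that subset.*

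*Proof.* Identify $\eta$ with its vector of values. For a positive semidefinite $H$, Lemma 1 of Laurent and Massart (2000) gives
$$
|\epsilon^\top H\epsilon-\sigma^2\operatorname{tr}H|\le2\sigma^2(\|H\|_Fx^{1/2}+\|H\|_{\rm op}x)
$$
with probability at least $1-2e^{-x}$. Apply this with $H=A$ and $H=A^2$. Apply the Gaussian tail bound to $\epsilon^\top(I-A)\eta$ and $\epsilon^\top A(I-A)\eta$.

Take $x=(2S+3)\log n$ and a union bound over the grid of mesh $1/n$ in $\mathcal T$. On this grid, all four centred variables are at most
$$
C\{nr(t)\log n\}^{1/2}+C\log n\tag{S7}
$$
in absolute value. We also require $s_n^2=\epsilon^\top\epsilon/n$ to satisfy $|s_n^2-\sigma^2|\le C(\log n/n)^{1/2}$.

Let the columns of $F$ be an orthonormal basis for the orthogonal complement of the value vectors of $\mathcal N$. Then
$$
I-A(t)=F\Big(I+n^{-1}\sum_\delta t_\delta F^\top K_\delta F\Big)^{-1}F^\top .
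$$
Thus $A(t)$ is $C$-Lipschitz in operator norm, and $\eta^\top FF^\top\eta\le Cn$. The four variables and $nr(t)$ are therefore $Cn$-Lipschitz. This extends (S7) to all of $\mathcal T$.

Part (a) follows by expanding $L(t)$. Part (b) follows from $n\|\hat\eta_t-\bar\eta_t\|_t^2=\epsilon^\top A\epsilon$.

For (c), put $\tau=\operatorname{tr}A/n$. The numerator of $G$ equals $s_n^2+r(t)-2\sigma^2\tau+\xi$, where $n|\xi|$ is bounded by a multiple of (S7). Hence
$$
G(t)-s_n^2=(1-\tau)^{-2}\{r(t)+\xi+2\tau(s_n^2-\sigma^2)-\tau^2s_n^2\}.
$$
Lemma 1(c) gives $\tau\le Cr(t)(\log n)^{q-1}$ and $\tau\le CD(n)/n$. The last two terms in braces are thus uniformly $o\{r(t)\}$. Therefore
$$
|G(t)-s_n^2-r(t)|\le r(t)/2+C\log n/n
$$
throughout $\mathcal T$, which proves (c). ∎

All remaining arguments are deterministic on this event. Write $\hat\eta^0$, $\bar\eta^0$, $e^0$ and $N_0$ for the quantities at $t_{\rm PILOT}$, and put $\Theta=\sum_\delta\hat\theta_\delta=P(\hat\eta^0)$.

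**Lemma 3.** *For $\eta\in\mathcal F_1$,*
$$
D(\hat s)\le CN_0,\qquad N_0\le Cn\rho_n^{4/5},\qquad \hat s\le C\rho_n^{-4/5},
$$
$$
P(\hat\eta^0-\bar\eta^0)\le C\hat sN_0/n,\qquad\Theta\le C,\qquad\|e^0\|^2+\|\hat\eta^0-\eta\|^2\le CN_0/n .
$$

*Proof.* The first bound is Lemma 1(c), applied to a component with $q_\delta=q$.

Taking $u=\eta$ in (S3) gives $B(sw)\le C/s$ and $P(\bar\eta^0)\le C$. The choice $s=\rho_n^{-4/5}$, with Lemmas 1(c) and 2(c), proves the second bound. The first two bounds imply the third.

The fourth bound follows from Lemma 2(b), and it yields $\Theta\le C$. The last follows from Assumption 1 and Lemma 2(a). ∎

### S3 Upper bounds

**Proof of Theorem 1.** Let $t^*$ attain $N_*$, and put $u=\bar\eta_{t^*}$. Then
$$
|t^*|\le CN_*^4,\qquad\|\eta-u\|_n^2=B(t^*)\le N_*/n .
$$

*The pilot and the product reparameterization.* For $s\ge1$ with $sw\in\mathcal T$, equations (S1) and (S2) and Lemma 1(b) give
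$$
|(u,g)_\delta|\le C|t^*|(N_*/n)^{1/2}\|g\|_\infty\le CN_*^{9/2}\{D(s)/n\}^{1/2}\|g\|_{sw}.
$$
By (S5) and Lemma 1(c),
$$
N(sw)\le CN_*+CD(s)(1+N_*^9/s^2).
$$
Choose $s=N_*^{9/2}$, which is $o(n)$ by Lemma 3. Lemma 2(c) now proves (2) for the pilot. The argument also applies with all $w_\delta=1$. That ray belongs to the product family, so (2) follows in full.

*Additive models.* Index the components by $j$. For $g\in\mathcal H$, put
$$
\tilde g_j=\sum_{\nu\ge2}\langle g,\psi_\nu(x_{\langle j\rangle})\rangle\,\psi_\nu(x_{\langle j\rangle}).
$$
Then $g_j-\tilde g_j\in\mathcal N$, $\|\tilde g_j\|\le\|g\|$ and $P(\tilde g_j)=P_j(g)$. Consequently,
$$
\|\tilde g_j\|_n^2\le C\{\|g\|^2+P(g)/n\}.\tag{S8}
$$
By (S2) and Lemma 1(b), for $t,t'\in\mathcal T$ and $g$ admissible for $t'$,
$$
|(\bar\eta_t,g)_j|=t_j|\langle e_t,\tilde g_j\rangle_n|\le Ct_jB(t)^{1/2}\|g\|_{t'}.\tag{S9}
$$
Take $t=t^*$ and $t'=sw$ with $s=1+|t^*|$. Then (S5) gives $N(sw)\le CN_*$. The same holds with all $w_j=1$, and Lemma 2(c) proves the assertion for $q=1$.

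*The skip algorithm.* By (S4), $nP(u)\le CN_*^9$. Applying (S3) at the pilot gives
$$
P(\bar\eta^0)\le C\{\hat sN_*/n+P(u)\}.
$$
Since $\hat s\le CN_0^4$ and $N_*\le N_0$, Lemma 3 and (2) yield
$$
n\Theta\le C(N_0^5+N_*^9)\le CN_*^9 .
$$

For $s>0$, the pilot fit is admissible for $t=s\hat\theta$, and $\sum_\delta P_\delta(\hat\eta^0)/t_\delta\le S/s$. Use it as the competitor in (S3). For $s\hat\theta\in\mathcal T$, Lemmas 1(c) and 2(a) give
$$
N(s\hat\theta)\le C\{N_0+n/s+D(s\Theta)\}.\tag{S10}
$$
Choose $s=n/y$ with $y=N_*^{9/5}(\log N_*)^{4(q-1)/5}$. This is allowed because $\Theta\le C$ and $y\to\infty$. Both $N_0$ and $D(s\Theta)\le D(CN_*^9/y)$ are at most $Cy$. Lemma 2(c) proves (3). ∎

**Proof of Theorem 2(a) and (b).** For (a), use Lemma 3 and take $s=\rho_n^{-4/5}$ in (S10).

For $\eta\in\mathcal F_2$, Lemma 1(b) and (S5) with $u=\eta$ give
$$
\|e_{sw}\|_{sw}\le C/s.\tag{S11}
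$$
Thus $r(sw)\le C\{s^{-2}+D(s)/n\}$. Taking $s=\rho_n^{-4/9}$ and using Lemma 2(c) proves (b). ∎

**Proof of Theorem 3(a).** Call $j$ active if $P_j(\eta)>0$. For an active $j$, some $\nu\ge2$ has $\langle\eta,\psi_\nu(x_{\langle j\rangle})\rangle\ne0$. By Lemma 3,
$$
\hat\theta_j\ge\kappa_\nu\langle\hat\eta^0,\psi_\nu(x_{\langle j\rangle})\rangle^2\ge c_\eta>0 .
$$
Put
$$
u=\bar\eta^0+\sum_{j\ \rm inactive}\widetilde{(e^0)}_j .
$$
The inactive components of $u$ vanish, and its active components are those of $\bar\eta^0$. By (S8) and Lemma 3, $\|\eta-u\|_n^2\le CN_0/n$.

Take $t'=\hat s\hat\theta$, which belongs to $\mathcal T$ by Lemma 3. By (S9), the hypothesis of (S5) holds at $t'$ with $\beta=C_\eta(N_0/n)^{1/2}$. Also $D(|t'|)\le CN_0$. Hence $N(t')\le C_\eta N_0\le C_\eta N_*$, and Lemma 2(c) completes the proof. ∎

### S4 Lower bounds

**Proof of Proposition 1.** Write $\kappa=\kappa_\nu$. Let $\delta^*$ be the component containing $\Phi$, so that $q_{\delta^*}=q$. Let $\delta'$ be the smooth main effect of predictor $j$. The identities used in (S6), together with $a\kappa\le1$, show that $\eta\in\mathcal F_2$.

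We first locate the pilot. Theorem 2(b) and Lemma 3 give
$$
N_0\le Cn\rho_n^{8/9},\qquad \hat s\le C\rho_n^{-4/9},\qquad \|e^0\|=o(1).
$$
Apply (S6) with $g=\Phi$. Its left side is the constant $P(\Phi)>0$, so
$$
\hat s\ge cB(t_{\rm PILOT})^{-1/2}\ge c\rho_n^{-4/9}.
$$
By (S11) and Lemma 3,
$$
P(\hat\eta^0-\eta)\le C(1/\hat s+\hat sN_0/n)\le C\rho_n^{4/9}.
$$
Since $P_{\delta'}(\eta)=a^2\kappa\ge\rho_n^{4/9}$, it follows that
$$
\hat\theta_{\delta^*}\ge c,\qquad\hat\theta_{\delta'}\le Ca^2\kappa,\qquad\Theta\le C .
$$
Therefore every $t=s\hat\theta$ satisfies
$$
|t|\le Ct_{\delta^*},\qquad t_{\delta'}/\kappa\le Ca^2t_{\delta^*}.\tag{S12}
$$

Put $z=(a^2\rho_n)^{-4/9}$. The assumptions imply $\rho_n^{-4/9}\le z\le\rho_n^{-4/5}$ and $za^2\ge1$.

If $t_{\delta^*}\ge z$, Lemma 1(c) gives
$$
r(t)\ge cz^{1/4}\rho_n=ca^{-2/9}\rho_n^{8/9}.
$$

Suppose instead that $t_{\delta^*}<z$. Taking $u=\Phi$ in (S3) and using (S12) gives $P(\bar\eta_t)\le C(1+za^2)$; this is trivial if $t=0$. Hence $P(e_t)/n=o(a^2)$, and (S4) yields
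$$
\|e_t\|\le CB(t)^{1/2}+o(a).
$$
Apply (S6) with $g=\psi_\nu(x_{\langle j\rangle})$ and divide by $\kappa$. By (S12),
$$
a\le\|e_t\|+Cza^2B(t)^{1/2}.
$$
Thus $B(t)\ge c/(z^2a^2)=ca^{-2/9}\rho_n^{8/9}$. ∎

**Proof of Theorem 2(c).** Take $a=\rho_n^{2/5}$ and the largest $\nu$ with $\kappa_\nu\le1/a$. Then $a^2\kappa_\nu\asymp\rho_n^{2/5}$, which exceeds $\rho_n^{4/9}$ for large $n$. Proposition 1 gives the result. ∎

**Proof of Proposition 2.** Write $b=\int(\phi'')^2$ and $\zeta(y)=\sin2\pi y$. For $g\in\mathcal H$, let $g^\flat$ be the function of the second predictor obtained by integrating $\phi^{(4)}(x_{\langle1\rangle})g(x)$ over all the others. For a univariate Sobolev function $v$, integration by parts gives
$$
(g,\phi\otimes v)_{1,00}=\int g^\flat\int v,\qquad
(g,\phi\otimes v)_{1,01}=[g^\flat][v],\qquad
(g,\phi\otimes v)_{1,1}=\int(g^\flat)''v'' .\tag{S13}
$$
We also have
$$
\int\zeta''v''=\int\zeta^{(4)}v+8\pi^3[v],\qquad\eta^\flat=b(1+\zeta+\alpha k_1).\tag{S14}
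$$

*The bound on $N_*$.* Set $t_{1,00}=t_{1,1}=s$ and $t_{1,01}=-\alpha s/(8\pi^3)$, with all other entries zero. For admissible $g$, (S13) and (S14) give
$$
\sum_\delta(\eta,g)_\delta/t_\delta=s^{-1}\int(1+\zeta^{(4)})g^\flat .
$$
Indeed, if $\alpha=-1$, the two multiples of $[g^\flat]$ cancel. If $\alpha=0$, admissibility gives $[g^\flat]=(g,\phi\otimes k_1)_{1,01}=0$.

The right side is at most $C\|g\|_t/s$ in absolute value. By (S5), $r(t)\le C\{s^{-2}+D(s)/n\}$. Now take $s=\rho_n^{-4/9}$.

*Part (a).* Suppose that $N(t)\le\varepsilon n^{1/8}$ for a small constant $\varepsilon\le1$, and write $e=e_t$. Then $|t|\le Cn^{1/2}$. By (S4), $P(e)\le C(1+\varepsilon n^{1/8})$. Using (S4) again, and Lemma 1(a) with $s=n$, we obtain
$$
\|e\|_n+\|e\|\le\{C\varepsilon^{1/2}+o(1)\}n^{-7/16},\qquad
\|e\|_\infty\le CD(n)^{1/2}n^{-7/16}=o(n^{-1/4}).\tag{S15}
$$

Fix a smooth function $v_0$ on $[0,\infty)$ that equals one near zero, is supported in $[0,1)$, and has integral zero. Put
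$$
h=n^{-1/8},\qquad v(y)=v_0(y/h),\qquad W=\phi\otimes v .
$$
Then $[v]=-1$, and $v''$ and $v'''$ vanish at both endpoints. The only components of $W$ are $(1,01)$ and $(1,1)$. Assumption 1 gives
$$
\|W\|_n^2\le C(h+h^{-3}/n)\le Ch .
$$

Since $t_{1,1}=\gamma t_{1,01}$, the normal equations imply
$$
(\bar\eta_t,W)_{1,1}+\gamma(\bar\eta_t,W)_{1,01}=t_{1,1}\langle e,W\rangle_n .
$$
Substitute $\bar\eta_t=\eta-e$ and use (S13) and (S14). This gives
$$
b(8\pi^3+\alpha\gamma)=b\int\zeta^{(4)}v-\int e^\flat v^{(4)}+\gamma[e^\flat]-t_{1,1}\langle e,W\rangle_n .
$$
The absolute value of the right side is at most
$$
C\{h+h^{-7/2}\|e\|+n^{1/4}\|e\|_\infty+n^{1/2}h^{1/2}\|e\|_n\}\le C\varepsilon^{1/2}+o(1),
$$
by (S15). The left side has absolute value at least $b$. This is a contradiction for small $\varepsilon$.

*Part (b).* Suppose again that $N(t)\le\varepsilon n^{1/8}$. Applying (S6) with $g=\phi(x_{\langle1\rangle})$ and using (S15) gives $t_{1,00}\ge cn^{7/16}$. We also have $t_{1,1}\le Cn^{1/2}$.

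The assumed inequality then gives $t_{1,1}=\gamma t_{1,01}$ for some $0\le\gamma\le Cn^{1/16}$, where we take $\gamma=0$ if $t_{1,1}=0$. Since $\alpha=0$, this contradicts (a) when $\varepsilon$ is small.

*Part (c).* The bound on $N_*$ and (2) give $N_0\le n^{1/7}$. Hence $\hat s\le Cn^{4/7}$, and Lemma 3 yields $P(\hat\eta^0-\bar\eta^0)=o(1)$. Applying (S6) with $g=\phi(x_{\langle1\rangle})$ shows that $\hat s\to\infty$.

By (S13) and (S14), $|(\eta,g)_\delta|\le C\|g\|_\infty$ for all $\delta$. Lemma 1(b) and (S5) with $u=\eta$ therefore give
$$
P(e^0)\le C\hat s\,\|e^0\|_{t_{\rm PILOT}}^2\le CD(\hat s)/\hat s=o(1).
$$
It follows that $\hat\theta_\delta=P_\delta(\eta)+o(1)$. Finally, $P_{1,01}(\eta)=b$ and $P_{1,1}(\eta)=b\int(\zeta'')^2=8\pi^4b$. ∎

**Proof of Theorem 3(b).** Relabel the predictors so that $\{1,2\}\in\mathcal U$. For the skip algorithm, take $\alpha=-1$ and combine parts (a) and (c) of Proposition 2.

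For the other methods, take $\alpha=0$ and use part (b). The pilot has $t_{1,01}\asymp t_{1,1}$. The two versions of the product family have $t_{1,01}=t_{1,00}$ and $t_{1,01}=t_{1,1}$, respectively. ∎

**Proof of the corollaries.** The examples in Theorems 2(c) and 3(b) have $N_*\le Cn^{1/9}$ up to logarithms. The corresponding lower bounds are $n^{1/5}=(n^{1/9})^{9/5}$ and $n^{1/8}=(n^{1/9})^{9/8}$. This proves that the exponents are exact.

By (3) and Theorem 2(a),
$$
N(t_{\rm SKIP})/N_*\le C(\log n)^{4(q-1)/5}\min(N_*^{4/5},\,n^{1/5}/N_*)\le Cn^{4/45}(\log n)^{4(q-1)/5}.
$$
Theorem 2(b) and (c) give the lower bound $c\rho_n^{-4/45}$. This proves Corollary 1.

Corollary 2 is Lemma 2(c) applied to the set $\{t_{\rm PILOT},t_{\rm SKIP}\}$. ∎
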